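# The Coherence Threshold for Orthogonal Matching Pursuit to Reconstruct Sparse Polynomials from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Orthogonal matching pursuit (OMP) recovers every $s$-sparse vector in $s$ iterations when the mutual coherence is below $1/(2s-1)$. Huang, Feng and Wang proposed that $1/s$ suffices when the matrix consists of random samples of an orthonormal system bounded by $K$. We determine how far such a relaxation can go. For fixed $s$ and $K$, as the number $m$ of samples tends to infinity and uniformly over systems of all sizes, the coherence threshold that certifies recovery of all $s$-sparse polynomials is
$$\frac{1}{s-2+\Theta(\min\{K^2,s\})}.$$
First, for $\mu<1/(s+CK^2)$ and $m\ge\mu^{-4}\ln(e/\mu)$, we show that the probability that the coherence is at most $\mu$ and OMP nevertheless fails is at most $2e^{-m\mu^4}$. The same hypotheses give a guarantee under bounded noise. Then we construct systems showing that the term $K^2$ is necessary. In particular, for $K^2\ge192$ and $s\ge48$, coherence below $1/s$ does not certify recovery of all $s$-sparse polynomials.

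**Keywords:** uniformly bounded orthonormal system; orthogonal matching pursuit; mutual coherence; large deviations; recovery guarantee

**MSC:** 41A10; 94A12; 60F10

## 1. Introduction

Let $\phi_1,\dots,\phi_n$ be real functions that are orthonormal with respect to a probability measure $\omega$ and bounded by $K$. An expansion
$$g(x)=\sum_{j=1}^n c_j\phi_j(x)$$
is an $s$-sparse polynomial if at most $s$ of its coefficients are nonzero. Throughout, $2\le s<n$. The problem is to reconstruct $g$ from its values at points $x_1,\dots,x_m$ drawn independently from $\omega$.

### 1.1. Compressed Sensing and Verifiable Conditions

The data are $\Phi\mathbf c$, where $\Phi=(\phi_j(x_i))\in\mathbb R^{m\times n}$, so this is a compressed sensing problem. Conditions on the mutual coherence $\mu(\Phi)$ are useful because they can be checked once the points have been drawn. We ask which observed values of $\mu(\Phi)$ certify that OMP reconstructs every $s$-sparse polynomial.

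### 1.2. Coherence Conditions for Sparse Signals

For a general matrix with normalized columns, the answer is due to Tropp [2].

**Proposition 1.** *If $\mu(\Phi)<1/(2s-1)$, then OMP recovers every $s$-sparse vector from exact data within $s$ iterations.*

Under noise of norm at most $\varepsilon$, the support is still found if the nonzero coefficients exceed $2\varepsilon/(1-(2s-1)\mu(\Phi))$ in absolute value [3,4]. The bound $1/(2s-1)$ is sharp over all matrices [5].

It can be relaxed by restricting the signals. Herzet, Drémeau and Soussen [6] reach $1/s$ for rapidly decaying coefficients, and Chi and Calderbank [7] give guarantees in a probabilistic signal model. We place no such restriction on the signal.

### 1.3. Coherence Conditions for Sparse Polynomials

Kunis and Rauhut [8] deduced from Proposition 1 that $O(s^2\ln n)$ random samples suffice for trigonometric polynomials. Bounded orthonormal systems are treated in [9]. Rauhut [10] showed that uniform recovery of trigonometric polynomials fails below order $s^{3/2}$ samples. These results concern the number of samples, and leave the coherence condition itself unchanged.

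Huang, Feng and Wang [1, Theorem 1] proposed that random sampling improves that condition to $\mu(\Phi)<1/s$ when $m$ is large. For noisy data they require coefficients of size
$$\frac{2\varepsilon}{(1-s\mu(\Phi))(1-(s-1)\mu(\Phi))}.$$
Their argument uses the law of large numbers to replace the Gram matrix of the support by a multiple of the identity. This is asymptotically correct for one fixed support. It does not control all supports at once when $\ln n$ is proportional to $m$, which is the regime in which the condition is applied in [1]. For fixed $n$ there is nothing to improve, since $\mu(\Phi)\to0$.

The restricted isometry estimate of [11] controls all supports. We show in Proposition 4 that it justifies the condition $1/s$ up to a relative error $O(K\ln^{3/2}(s)/\sqrt s)$. This does not decide whether an error is necessary, or what its order is.

### 1.4. Contributions

We show that, for large $m$, the relative error is $O(K^2/s)$, and that this order is attained when $192\le K^2\le s$. Let $\mu^*(s,K)$ be the certifying threshold as $m\to\infty$, defined in Section 2.3. Theorem 4 states that, for all $s\ge2$ and $K\ge1$,
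$$s-2+\frac{\min\{K^2,s\}}{192}\ \le\ \frac1{\mu^*(s,K)}\ \le\ s+C\min\{K^2,s\}.\tag{1}$$
Thus, as $s\to\infty$, random sampling improves Proposition 1 by the full factor of two exactly when $K^2=o(s)$.

The upper bound is quantitative and holds for $m\ge\mu^{-4}\ln(e/\mu)$, where $\mu$ is the bound imposed on the coherence. In this range we also obtain the noise threshold $2\varepsilon/(1-(s+CK^2)\mu)$. When $K^2=o(s)$ and $s\mu\to\gamma\in(0,1)$, it tends to $2\varepsilon/(1-\gamma)$, whereas the threshold in [1] tends to $2\varepsilon/(1-\gamma)^2$.

The lower bound comes from explicit systems. In these examples the bad polynomial depends on the sample. They refute the condition $1/s$ as a guarantee for all sparse vectors simultaneously. They do not contradict its fixed-support reading or the sample-size bound of [1].

Section 2 collects preliminaries. Section 3 proves the recovery guarantees, Section 4 gives the examples, and Section 5 concludes.

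## 2. Preliminaries

The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, except in the limits taken in Section 4.

### 2.1. Uniformly Bounded Orthonormal Systems

Orthonormality forces $K\ge1$. Write
$$Pf=\int f\,d\omega,\qquad Qf=\frac1m\sum_{i=1}^m f(x_i),$$
and
$$G_{kl}=Q(\phi_k\phi_l),\qquad \sigma_{kl}=P(\phi_k^2\phi_l^2)\le K^2.$$
Norms and projections of functions refer to $\omega$.

### 2.2. Orthogonal Matching Pursuit

Let $\tilde\Phi$ be $\Phi$ with its columns scaled to unit length. In each iteration, OMP selects an index $j$ maximizing $|\langle\tilde\Phi_j,\mathbf r\rangle|$. Here $\mathbf r$ is the residual of the least-squares fit of the data by the columns already selected.

We call $\Phi$ *$s$-recovering* if OMP recovers every $s$-sparse $\mathbf c$ from $\tilde\Phi\mathbf c$ within $s$ iterations, however ties are broken.

### 2.3. Mutual Coherence and the Coherence Threshold

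Put $\tilde G_{kl}=\langle\tilde\Phi_k,\tilde\Phi_l\rangle$ and $\mu(\Phi)=\max_{k\ne l}|\tilde G_{kl}|$. If a column vanishes, put $\mu(\Phi)=1$.

**Definition 1.** The threshold $\mu^*(s,K)$ is the supremum of the numbers $\mu\in(0,1)$ for which
$$\lim_{m\to\infty}\ \sup\ \operatorname{Prob}\big(\mu(\Phi)\le\mu\text{ and }\Phi\text{ is not }s\text{-recovering}\big)=0.$$
The inner supremum is over all $n$ and all orthonormal systems of $n$ functions bounded by $K$.

### 2.4. Known Inequalities

We use Chernoff's bound and the following two inequalities [12].

- **Bernstein's inequality.** If $Pf=0$ and $|f|\le B$, then
$$\operatorname{Prob}(|Qf|\ge t)\le2\exp\Big(-\frac{mt^2}{2(Pf^2+Bt/3)}\Big).$$
- **McDiarmid's inequality.** If changing one sample point changes $T$ by at most $b/m$, then each of the events $T-\mathbb ET\ge t$ and $T-\mathbb ET\le-t$ has probability at most $\exp(-2mt^2/b^2)$.

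The next two results are needed only for Proposition 4.

**Proposition 2** ([11, Theorem 1.1]). *There are absolute constants $c_0,\delta_0>0$ with the following property. If $0<\delta<\delta_0$ and $m\ge c_0K^2\delta^{-2}s\ln(en)\ln^2(sK^2/\delta)$, then with probability at least $1-2\exp(-\delta^2m/(sK^2))$, every $s$-sparse polynomial satisfies $|Qg^2-Pg^2|\lesssim\delta Pg^2$.*

**Proposition 3** ([13]). *Let $1/(2\sqrt n)\le\delta<1/4$. A real $n\times n$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\delta$ has rank $\gtrsim\ln(n)/(\delta^2\ln(1/\delta))$.*

## 3. The Recovery Guarantee and Reconstruction Error

To fail at coherence below $1/s$, OMP needs a wrong column that is strongly correlated with the support, and it needs negative correlations within the support. We show that random sampling can produce both only to a limited extent.

Fix $0<\mu\le1/2$ and $m\ge\mu^{-4}\ln(e/\mu)$, and put $\kappa=K^2\mu$. In Sections 3.1–3.3 we assume
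$$\kappa\le\kappa_0,\qquad \operatorname{Prob}(\mu(\Phi)\le\mu)>e^{-m\mu^4},\tag{2}$$
where $\kappa_0$ is a sufficiently small absolute constant. Theorem 1 will be immediate when (2) fails. The assumption on $m$ gives
$$\ln m+\mu^{-1}+\mu\sqrt m\lesssim m\mu^3.\tag{3}$$

### 3.1. The Number of Basis Functions Compatible with Small Coherence

The first lemma uses a truncated second moment argument. Its leading constant $1/2$ is essential.

**Lemma 1.** *There is an absolute constant $C_1$ such that, with $\rho=\frac12\mu^2(1+C_1\kappa)$,*
$$\#\{k\ne j:\sigma_{jk}\ge w\}\le e^{m\rho/w}\quad\text{for all }j\text{ and all }w\ge\tfrac12,$$
*and $n\le e^{2m\rho}$.*

**Proof.** Define
$$T_{kl}=G_{kl}-\tfrac\mu2(G_{kk}+G_{ll}),\qquad T=\max_{k\ne l}T_{kl}.$$
Then $\mu(\Phi)\le\mu$ implies $T\le0$. Each $T_{kl}$ is the sample mean of a function with values in $[-2K^2,K^2]$. McDiarmid's inequality and (2) therefore give $\mathbb ET\le3\kappa\mu$. A second application gives
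$$\operatorname{Prob}(T\ge7\kappa\mu)\le e^{-32m\mu^4/9}<1/16.\tag{4}$$

Let $J=\{k\ne j:\sigma_{jk}\ge w\}$. We may assume $w\le K^2$. For $k\in J$ set
$$u_k=\frac{\mu(1+14\kappa)}{\sigma_{jk}}\,\phi_j\phi_k,\qquad L_k=\prod_{i=1}^m(1+u_k(x_i)).$$
We have $Pu_k=0$ and $|u_k|\le4\kappa$. Thus $L_k$ is the density of a new law for the sample, under which the points are independent with density $1+u_k$.

Under this law, $T_{jk}$ has mean at least $\mu(1+14\kappa)-\mu(1+4\kappa)=10\kappa\mu$. Its standard deviation is at most $3K^2/(2\sqrt m)\le3\kappa\mu/2$. The variable $\ln L_k$ has standard deviation $O(\mu\sqrt m)$ and mean
$$mP\big((1+u_k)\ln(1+u_k)\big)\le\frac{m\mu^2}{2w}(1+O(\kappa)).$$
By Chebyshev's inequality and (3), there is a number
$$H=\exp\Big(\frac{m\mu^2}{2w}(1+O(\kappa))+O(m\mu^3)\Big)$$
such that each event $\mathcal B_k=\{T_{jk}\ge7\kappa\mu,\ L_k\le H\}$ satisfies $\mathbb E(L_k\mathbf 1_{\mathcal B_k})\ge1/2$.

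Bessel's inequality gives
$$\sum_{l\in J}\big(P(u_ku_l)\big)^2\le(4\mu)^4P(\phi_j^4\phi_k^2)\le1.$$
Hence, for each $k$, at most $m^2$ indices $l$ have $|P(u_ku_l)|>1/m$. Choose greedily a set $J'\subset J$ with $|J'|\ge|J|/(m^2+1)$ that contains no such pair of distinct indices. For distinct $k,l\in J'$ we have $\mathbb E(L_kL_l)\le(1+1/m)^m\le e$.

Suppose that $|J'|\ge H$. Then $Z=\sum_{k\in J'}L_k\mathbf 1_{\mathcal B_k}$ satisfies
$$\mathbb EZ\ge|J'|/2,\qquad \mathbb EZ^2\le(1+e)|J'|^2.$$
Thus $\operatorname{Prob}(Z>0)\ge1/(4+4e)>1/16$, contradicting (4). Therefore $|J|\le(m^2+1)H$. The first assertion follows from (3) and $m\mu^3\le m\mu^2\kappa/w$.

Finally, $\sum_{j,k}\sigma_{jk}=P\big((\sum_k\phi_k^2)^2\big)\ge n^2$, so $\sum_k\sigma_{jk}\ge n$ for some $j$. For this $j$ and $w=1/2$ we obtain $n\le2K^2(|J|+1)$. The second assertion follows after increasing $C_1$. $\square$

### 3.2. A Uniform Deviation Inequality

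Put $q=\lfloor1/\mu\rfloor+1$. For an index set $A$ with $|A|\le q$, let $V_A$ be the space of polynomials of degree at most $2q$ in the functions $\phi_l$, $l\in A$.

Call $k$ *free over $A$* if the projection of $\phi_k$ onto $V_A$ has norm at most $4^{-q}$. Define
$$w_k(A)=\max\big(\{\tfrac12\}\cup\{\sigma_{kl}:l\in A\}\big),\qquad
a_k(A)=\begin{cases}1/w_k(A),&k\text{ is free over }A,\\0,&\text{otherwise.}\end{cases}$$
Then $0\le a_k(A)\le2$, and $a_k(A)$ is nonincreasing in $A$.

The number $m\rho\,a_k(A)$ will serve as a code length for $k$ given $A$, in a weighted union bound of the kind used in [14].

**Lemma 2.** *With probability at least $1-2e^{-m\mu^2}$, both of the following statements hold.*

*(a) For all $k,l,l'$,*
$$G_{kk}=1+O(\kappa),\qquad |(Q-P)(\phi_k^2\phi_l\phi_{l'})|\lesssim\kappa\max\{\tfrac12,\sigma_{kl}\}.\tag{5}$$

*(b) Let $k_1,\dots,k_\nu$ be any distinct indices, with $\nu\le q$, and let*
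$$y_i=\phi_{k_i}\sum_{l\ne i}b_{il}\phi_{k_l},\qquad K^2\sum_{l\neq i}|b_{il}|\le\tfrac12.$$
*Then, both for $h=\sum_iy_i$ and for $h=\sum_i\ln(1+y_i)$,*
$$Qh\le\ln Pe^h+\rho\sum_{i=1}^\nu a_{k_i}(\{k_1,\dots,k_{i-1}\})+O(\mu^2).\tag{6}$$

**Proof.** By Lemma 1, $\ln n\lesssim m\mu^2$. Bernstein's inequality and a union bound show that, outside an event of probability $e^{-m\mu^2}$,
$$|Qf-Pf|\lesssim\mu\|f\|_2+\mu^2\|f\|_\infty$$
for all $f=\phi_k^2$ and all $f=\phi_k^2\phi_l\phi_{l'}$. Their $L^2$ norms are at most $K$ and $K^2\sqrt{\sigma_{kl}}$, respectively. This proves (a).

For (b), fix $A$. Since $\dim V_A\le\binom{3q}{q}\le8^q$, Bessel's inequality shows that at most $128^q$ indices are not free over $A$.

List the free indices in decreasing order of $w_k(A)$. By Lemma 1, if $k$ is in position $i$, then $i\le q\,e^{m\rho a_k(A)}$. Consequently,
$$\sum_ke^{-m\rho a_k(A)}\le128^q+q(1+\ln n)\le e^{O(m\mu^3)}.$$
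Summing successively over $k_\nu,\dots,k_1$, we find that the weights
$$\exp\Big(-m\rho\sum_ia_{k_i}(\{k_1,\dots,k_{i-1}\})\Big)$$
of all sequences have total at most $e^{O(m\mu^2)}$.

Round each $b_{il}$ toward zero to a multiple of $\mu^2/(K^2q^2)$. This changes $h$ uniformly by at most $2\mu^2$. For each sequence, the number of rounded arrays is at most
$$(1+q^2/\mu^2)^{q^2}\le e^{O(m\mu^2)}.$$
For a fixed $h$, Markov's inequality gives $\operatorname{Prob}(Qh>\ln Pe^h+u)\le e^{-mu}$. A union bound now proves (6) outside an event of probability $e^{-m\mu^2}$. $\square$

We will also use the case of a single nonzero function $y=y_i$. Since $Py=0$ and $e^y\le1+y+y^2$, it gives
$$Qy-Py^2\lesssim\mu^2\Big(1+\sum_ia_{k_i}(\{k_1,\dots,k_{i-1}\})\Big).\tag{7}$$
The conclusions of Lemma 2 are unchanged if any of the functions $\phi_k$ are replaced by $-\phi_k$.

### 3.3. The Estimate for Negative Correlations within a Support

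Fix a sample that satisfies the conclusions of Lemma 2 and has $\mu(\Phi)\le\mu$. By (5), $G_{kl}=(1+O(\kappa))\tilde G_{kl}$.

Fix an index $j$. For distinct $k,l\ne j$, define
$$d_k=1-\tilde G_{jk}/\mu\in[0,2],\qquad \gamma_{kl}=-\tilde G_{kl}/\mu\in[-1,1],$$
and put $\gamma_{kk}=0$. Thus $d_k$ measures how far the correlation of columns $j$ and $k$ falls short of $\mu$.

**Lemma 3.** *There is an absolute constant $C_2$ such that every set $S$ with $j\notin S$ and $|S|\le1/\mu$ satisfies*
$$\sum_{k,l\in S}\gamma_{kl}\le|S|\Big(\frac12\sum_{k\in S}d_k+C_2K^2\Big).\tag{8}$$

**Proof.** Take $C_2\ge8$ large. No implied constant below depends on it. Suppose that $S$ is a minimal counterexample, and put
$$p=|S|,\qquad D=\sum_{k\in S}d_k,\qquad W_k=\sum_{l\in S}\gamma_{kl}.$$
Comparing $S$ with $S\setminus\{k\}$ gives
$$4W_k\ge pd_k+D+C_2K^2\qquad(k\in S).\tag{9}$$
In particular, $p/K^2\ge C_2/4$.

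If $D\le p/2$, let $z=j$. Otherwise let $z$ be any element of $S$. Put $S'=S\setminus\{z\}$. By the definition of $D$ in the first case, and by (9) in the second,
$$\sum_{k\in S'}|\tilde G_{zk}|\ge\mu p/8.\tag{10}$$

**Step 1: A random sequence of indices.** For $k\in S'$, put
$$v_k=w_k(\{j,z\}),\qquad \pi_k=v_k/K^2\in[1/(2K^2),1].$$
Give each $k\in S'$ an independent arrival time $U_k$, uniform on $[0,1/\pi_k]$. For the rest of this proof, $\mathbb E$ refers only to these times.

Our sequence lists the elements of $\{j,z\}$, followed by the indices with $U_k\le1$ in order of arrival. It has at most $p+1\le q$ terms. For $0\le t\le1$ define
$$\alpha_k(t)=a_k\big(\{j,z\}\cup\{l\in S'\setminus\{k\}:U_l\le t\}\big)\le1/v_k.$$
For this sequence, the sum in (6) is at most $4+\sum_{U_k\le1}\alpha_k(U_k)$.

Whenever $H_k(t)$ does not depend on $U_k$, we have
$$\mathbb E\sum_{U_k\le1}H_k(U_k)=\sum_{k\in S'}\pi_k\int_0^1\mathbb EH_k(t)\,dt.\tag{11}$$
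Also put $N=p^{-1}\sum_{U_k\le1}1/\pi_k$. This is a sum of independent variables in $[0,1]$, with $\mathbb EN\le1$. Hence $\mathbb E(1+N)^3\lesssim1$.

**Step 2: Many arriving indices are free.** We claim that there is an absolute constant $\tau\in(0,1)$ such that
$$M:=\sum_{k\in S'}\pi_k\int_0^1\mathbb E\alpha_k(t)\,dt\ \ge\ 4\tau p/K^2.\tag{12}$$
For a small constant $\theta>0$, consider
$$y=\theta\mu\,\phi_z\sum_{U_k\le1}\operatorname{sign}(G_{zk})\,\phi_k/v_k.$$
Since $\mu p\le1$, inequality (7) applies if $\theta N\le1/2$. Moreover, $0\le Qy\le2\theta\mu^2pN/K^2$. Thus, whatever the value of $N$,
$$(1-2\theta N)Qy-Py^2\lesssim\mu^2\Big(1+\sum_{U_k\le1}\alpha_k(U_k)\Big).$$

By (10), $\mathbb EQy\ge\theta\mu^2p/(16K^2)$. Separating the mean and the variance of the random sum gives
$$\mathbb EPy^2\le\theta^2\mu^2\Big(\frac p{K^2}+\sum_{k\in S'}\frac{\pi_k\sigma_{zk}}{v_k^2}\Big)\le\frac{2\theta^2\mu^2p}{K^2}.$$
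It follows that
$$\big(\theta/16-O(\theta^2)\big)\,p/K^2\lesssim1+M.$$
Fix $\theta$ small. Since $p/K^2\ge C_2/4$ is large, (12) follows.

**Step 3: A mixed moment estimate.** We claim that, for $k\in S'$,
$$\sum_{l\in S\setminus\{k\}}|P(\phi_k^2\phi_j\phi_l)|\lesssim K\sqrt{v_k(K^2+D)}.\tag{13}$$
Let $R$ be the set of $l\in S\setminus\{k\}$ that are not free over $\{j,k\}$. Apply (7) to the sequence consisting of $j$, $k$ and the elements of $R$, with
$$y=\frac{\mu}{4K^2}\,\phi_j\sum_{l\in R}\phi_l.$$
Only the first two indices contribute to the right side of (7). Also,
$$Qy\ge\frac{\mu^2}{4K^2}\Big(\frac{|R|}2-D\Big),\qquad Py^2\le\frac{\mu^2|R|}{16K^2}.$$
Hence $|R|\lesssim K^2+D$.

The function $\phi_k^2\phi_j$ belongs to $V_{\{j,k\}}$ and has norm at most $K\sqrt{v_k}$. Use the Bessel and Cauchy–Schwarz inequalities on $R$, and the definition of freeness elsewhere. The sum in (13) is then at most $K\sqrt{v_k}\,(\sqrt{|R|}+p4^{-q})$, which proves the claim.

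**Step 4: The test function.** For $t<\tau$, put $F_k(t)=0$ and $\Gamma_k(t)=0$. For $\tau\le t\le1$, put
$$F_k(t)=\frac1{pt}\sum_{l\ne k,\ U_l\le t}\frac{\phi_l}{\pi_l},\qquad
\Gamma_k(t)=\frac1{pt}\sum_{l\ne k,\ U_l\le t}\frac{\gamma_{kl}}{\pi_l}.$$
Let $B_k(t)$ be the $\ell_1$ norm of the coefficients of $\phi_j-4F_k(t)$. Then $1\le B_k(t)\le1+4N/\tau$.

For an index with $U_k\le1$, evaluate these quantities at $t=U_k$ and set
$$y_k=\mu\alpha_k\phi_k(\phi_j-4F_k).$$
Let $y_k'=y_k$ if $\kappa B_k\le1/4$, and let $y_k'=0$ otherwise. Then (6) applies to $h=\sum_{U_k\le1}\ln(1+y_k')$.

We first bound $Pe^h$. Suppose $y_k'\ne0$, and let $A$ be the set of predecessors of $k$. Then $k$ is free over $A$. If $L$ is the product of the earlier factors $1+y_l'$, the function $\mu\alpha_k(\phi_j-4F_k)L$ lies in $V_A$ and is bounded by $(3/2)^q$. Thus $|P(y_k'L)|\le(3/8)^q$. Summing over the sequence gives
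$$\ln Pe^h\le q(3/8)^q\lesssim\mu^2.$$

Next we show that
$$Q\ln(1+y_k')\ge Qy_k-\tfrac12Py_k^2-O(\kappa\mu^2\alpha_kB_k^3).\tag{14}$$
We may assume $\alpha_k>0$. Every predecessor $l$ has $\sigma_{kl}\le1/\alpha_k$. The triangle inequality and (5) therefore give
$$Py_k^2\le\mu^2\alpha_kB_k^2,\qquad Qy_k^2=Py_k^2+O(\kappa\mu^2\alpha_kB_k^2).$$
If $\kappa B_k\le1/4$, then $|y_k|\le2\kappa B_k\le1/2$, and (14) follows from $\ln(1+y)\ge y-y^2/2-|y|^3$. Otherwise its left side is zero, and it follows from $|Qy_k|\le2\mu^2\alpha_kB_k\le8\kappa\mu^2\alpha_kB_k^2$.

The two main terms in (14) satisfy
$$Qy_k=\mu^2\alpha_k\big(1-d_k+4\Gamma_k+O(\kappa B_k)\big),$$
$$\tfrac12Py_k^2\le\tfrac12\mu^2\alpha_k+\mu^2\alpha_k^2\big(4|P(\phi_k^2\phi_jF_k)|+8P(\phi_k^2F_k^2)\big).$$
Insert these estimates into (6). Since $\rho=\mu^2/2+O(\kappa\mu^2)$, the leading terms cancel. We obtain
$$\sum_{U_k\le1}\alpha_k(4\Gamma_k-d_k)\lesssim1+\sum_{U_k\le1}\Big(\kappa\alpha_kB_k^3+\alpha_k^2|P(\phi_k^2\phi_jF_k)|+\alpha_k^2P(\phi_k^2F_k^2)\Big).\tag{15}$$

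**Step 5: The expectation of the right side.** We apply (11) to the three terms in the sum. The first contributes
$$O\Big(\kappa\sum_k\pi_k/v_k\Big)=O(\mu p)=O(1).$$
By (13), the second contributes at most a constant times
$$\sum_k\frac{\pi_k}{pv_k^2}\,K\sqrt{v_k(K^2+D)}\lesssim\sqrt{1+D/K^2}.$$

For the third, let $F_k^u(t)$ be the part of $F_k(t)$ involving only indices $l$ with $\sigma_{kl}\le u$. If $\alpha_k(t)>0$ and $u\ge1/\alpha_k(t)$, then $F_k^u(t)=F_k(t)$. Therefore
$$\alpha_k(t)^2P\big(\phi_k^2F_k(t)^2\big)\le\int_{v_k}^\infty2u^{-3}P\big(\phi_k^2F_k^u(t)^2\big)\,du.$$
Separating mean and variance gives
$$\mathbb EP\big(\phi_k^2F_k^u(t)^2\big)\le\frac{K^2}p+\frac{2uK^2}{\tau p}.$$
The integral thus has expectation $O(K^2/(pv_k))$, and the third term contributes $O(1)$.

Altogether, the right side of (15) has expectation $O(\sqrt{1+D/K^2})$.

**Step 6: The expectation of the left side.** The variables $\alpha_k(t)$ and $\Gamma_k(t)$ are dependent. We control this dependence by monotonicity, as in Russo's formula [15].

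Fix $k$. For $l\in S'\setminus\{k\}$ and $0<t<1$, put
$$\delta_l(t)=\mathbb E[\alpha_k(t)\mid U_l>t]-\mathbb E[\alpha_k(t)\mid U_l\le t]\ge0.$$
The expectation $\mathbb E\alpha_k(t)$ is affine in each of the probabilities $t\pi_l$, so
$$-\frac d{dt}\mathbb E\alpha_k(t)=\sum_l\pi_l\delta_l(t).$$
Since $\pi_l\ge1/(2K^2)$, integration gives
$$\int_0^1\sum_l\delta_l(t)\,dt\le\frac{2K^2}{v_k}=\frac2{\pi_k}.$$

We also have $\mathbb E[\alpha_k(t)\mid U_l\le t]=\mathbb E\alpha_k(t)-(1-t\pi_l)\delta_l(t)$. Removing $z$ from $S$ changes $W_k$ by at most one. Hence, for $t\ge\tau$,
$$\mathbb E[\alpha_k(t)\Gamma_k(t)]\ge\frac1p\Big((W_k-1)\,\mathbb E\alpha_k(t)-\sum_l\delta_l(t)\Big).$$
By (11) and $\pi_k\alpha_k\le K^{-2}$, the expectation of the left side of (15) is at least
$$-\frac{\tau D}{K^2}+\sum_k\frac{4W_k-pd_k}{p}\,\pi_k\int_\tau^1\mathbb E\alpha_k(t)\,dt-12.$$

Times below $\tau$ contribute at most $\tau p/K^2$ to $M$. By (9) and (12), the last expression is therefore at least $2\tau D/K^2+3\tau C_2-12$. Together with Step 5, this gives
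$$2\tau D/K^2+3\tau C_2-12\lesssim\sqrt{1+D/K^2}.$$
For sufficiently large $C_2$, this is impossible for every $D\ge0$. $\square$

### 3.4. The Recovery Guarantee under Noiseless and Noisy Conditions

We now drop assumption (2).

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $0<\mu\le1/s$ and $m\ge\mu^{-4}\ln(e/\mu)$, and put*
$$\Delta=1-(s+CK^2)\mu.$$
*Outside an event of probability at most $2e^{-m\mu^4}$, the condition $\mu(\Phi)\le\mu$ implies*
$$\|\tilde\Phi\mathbf c\|_2^2-\|\mathbf c\|_1\,|\langle\tilde\Phi_j,\tilde\Phi\mathbf c\rangle|\ge\Delta\|\mathbf c\|_2^2\tag{16}$$
*for every $s$-sparse $\mathbf c$ and every $j\notin\operatorname{supp}(\mathbf c)$.*

**Proof.** Take $C=\max\{4C_2,1/\kappa_0\}$. When $\mu(\Phi)\le\mu$, the left side of (16) is at least $-s\mu\|\mathbf c\|_2^2$. This settles the case $\kappa>\kappa_0$. If the second condition in (2) fails, take $\{\mu(\Phi)\le\mu\}$ as the exceptional event. We may therefore use Lemmas 2 and 3.

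After scaling and changing signs of columns, we may assume $c_k\ge0$, $\sum_kc_k=1$ and $\langle\tilde\Phi_j,\tilde\Phi\mathbf c\rangle\ge0$. The left side of (16) then equals
$$\|\mathbf c\|_2^2-\mu\Big(1-\sum_kc_kd_k+\sum_{k,l}c_kc_l\gamma_{kl}\Big).\tag{17}$$

Let $c_k'=\min\{c_k,2/s\}$ and $\eta=\sum_k(c_k-c_k')$. Apply (8) to a random subset of the support that contains each $k$ independently with probability $sc_k'/2$. Bounding its size by $s$ and taking expectations gives
$$\sum_{k,l}c_k'c_l'\gamma_{kl}\le\sum_kc_k'd_k+\frac{4C_2K^2}s.$$
Replacing $\mathbf c'$ by $\mathbf c$ increases the left side by at most $2\eta$. Hence the bracket in (17) is at most $1+2\eta+4C_2K^2/s$.

Summing over $s$ coordinates that contain the support, we have
$$s\|\mathbf c\|_2^2-1=s\sum_k(c_k-1/s)^2\ge4\eta,$$
because $s(u+1/s)^2\ge4u$. The bracket is therefore at most $(s+4C_2K^2)\|\mathbf c\|_2^2$. $\square$

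**Theorem 2.** *Let $0<\mu<1/(s+CK^2)$ and $m\ge\mu^{-4}\ln(e/\mu)$, with $C$ and $\Delta$ as in Theorem 1. Outside an event of probability at most $2e^{-m\mu^4}$, the condition $\mu(\Phi)\le\mu$ implies the following.*

*(i) The matrix $\Phi$ is $s$-recovering.*

*(ii) Let the data be $\tilde\Phi\mathbf c+\boldsymbol\epsilon$, where $\mathbf c$ is $s$-sparse, $\|\boldsymbol\epsilon\|_2\le\varepsilon$, and $|c_k|>2\varepsilon/\Delta$ on the support. Then OMP with stopping rule $\|\mathbf r\|_2\le\varepsilon$ finds exactly the support of $\mathbf c$, and its output satisfies*
$$\|\tilde{\mathbf c}-\mathbf c\|_2\le\varepsilon/\sqrt\Delta.$$

**Proof.** Let $S=\operatorname{supp}(\mathbf c)$. Suppose that OMP has selected $A\subsetneq S$, and put $R=S\setminus A$. The residual has the form $\tilde\Phi\mathbf u+\boldsymbol\epsilon'$, where $\|\boldsymbol\epsilon'\|_2\le\varepsilon$. Here $\mathbf u$ is supported in $S$ and agrees with $\mathbf c$ on $R$, and $\tilde\Phi\mathbf u$ is orthogonal to the selected columns. Hence
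$$\|\tilde\Phi\mathbf u\|_2^2\le\|\mathbf c_R\|_1\max_{k\in R}|\langle\tilde\Phi_k,\tilde\Phi\mathbf u\rangle|.$$
For $j\notin S$, inequality (16) now gives
$$\max_{k\in R}|\langle\tilde\Phi_k,\tilde\Phi\mathbf u\rangle|-|\langle\tilde\Phi_j,\tilde\Phi\mathbf u\rangle|\ge\Delta\frac{\|\mathbf c_R\|_2^2}{\|\mathbf c_R\|_1}>2\varepsilon.$$
Also, $\|\mathbf r\|_2\ge\sqrt\Delta\,\|\mathbf u\|_2-\varepsilon>\varepsilon$. Thus OMP continues and selects an index in $R$.

When $A=S$, the residual has norm at most $\varepsilon$, so OMP stops. Then $\|\tilde\Phi(\tilde{\mathbf c}-\mathbf c)\|_2\le\varepsilon$, and (16) gives the error bound. Part (i) is the case $\varepsilon=0$. $\square$

### 3.5. Smaller Numbers of Samples

For $\mu$ of order $1/s$, Theorem 1 requires $m\gtrsim s^4\ln s$. It therefore adds to Proposition 1 only for very large systems. For smaller $m$, known estimates give the following weaker bound.

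**Proposition 4.** *There is an absolute constant $C'$ with the following property. If $m\ge s^2$, then outside an event of probability at most $2e^{-m/s^2}$, the condition $\mu(\Phi)\le\mu\le1/s$ implies (16) with*
$$\Delta=1-s\mu-C'K\ln^{3/2}(s)/\sqrt s.$$
*If this number is positive, conclusions (i) and (ii) of Theorem 2 hold with it.*

**Proof.** As in Theorem 1, we may assume $C'K\ln^{3/2}(s)/\sqrt s\le1$. Then $s$ is large and $K^2\le s$. We may also assume that some sample has $\mu(\Phi)\le1/s$.

If $n\ge s^2$, Proposition 3 applied to its Gram matrix gives $\ln(en)\lesssim ms^{-2}\ln s$. If $n<s^2$, the same bound follows from $m\ge s^2$.

Proposition 2 thus applies with $\delta=C''K\ln^{3/2}(s)/\sqrt s$, where $C''$ is a large constant and $C'$ is much larger. It gives $\|\tilde\Phi\mathbf c\|_2^2\ge(1-O(\delta))\|\mathbf c\|_2^2$ for all $s$-sparse $\mathbf c$. The subtracted term in (16) is at most $s\mu\|\mathbf c\|_2^2$, so (16) holds. The proof of Theorem 2 uses only (16). $\square$

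## 4. Examples and Sharpness

In this section $m\to\infty$ with all other parameters fixed, except that $n$ grows with $m$. Implied constants may depend on the fixed parameters. "With high probability" means with probability tending to one.

### 4.1. A System for Which the Condition $1/s$ Fails

**Theorem 3.** *Let $r\ge16$ be a multiple of $4$. There is an infinite orthonormal system with $K^2\le12r$ that has the following property. For every $s\ge3r$ there is a choice of $n=n(m)$, with $\ln n=\Theta(m)$, such that the first $n$ functions satisfy, with high probability,*
$$\mu(\Phi)\le\frac1{s+r/4-3}<\frac1s,$$
*and OMP selects a wrong index in its first iteration for some $s$-sparse polynomial. The wrong selection occurs with or without column normalization.*

**Proof.** **Step 1: The system.** Put $\beta=1/(10r)$. A point of the probability space consists of the following independent variables.

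- A label $t\in\{0,1,\dots,r\}$. The value $0$ has probability $\beta$, each of $1,\dots,r-1$ has probability $1/r$, and $r$ has the remaining probability.
- Uniform signs $\eta_1,\eta_2,\dots$.
- Mean-zero variables $\xi_1,\xi_2,\dots$, each taking as values the two roots of $\xi^2+\xi=1/r$.

Thus $\mathbb E\xi_a^2=1/r$ and $|\xi_a|\le1+1/r$. Let $\phi_0=\beta^{-1/2}\mathbf 1_{\{t=0\}}$. For $a\ge1$ and $1\le k\le r$, let
$$\phi_{a,k}=\begin{cases}\beta^{-1/2}\xi_a,&t=0,\\ \sqrt2\,\eta_a\cos\dfrac{\pi t(2k-1)}{2r},&1\le t\le r-1,\\ 0,&t=r.\end{cases}$$
The functions with a given $a$ form a *cluster*. The discrete cosine identity
$$2\sum_{t=1}^{r-1}\cos\frac{\pi t(2k-1)}{2r}\cos\frac{\pi t(2l-1)}{2r}=r\delta_{kl}-1$$
shows that the system is orthonormal. Its squared bound is at most $10r(1+1/r)^2\le12r$.

**Step 2: The parameters.** Put
$$y=\frac1{s+3r/4-3},\qquad y'=\frac1{s+r/4-3},\qquad x=ry.$$
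Then $x\le1/3$, $y\le1/s\le1/48$, and $y'=y/(1-x/2)$.

Let $I$ be the Cramér rate function of $\xi_a$. A law on the two roots with mean $u$ has variance $1/r-u-u^2$. Hence
$$I(0)=I'(0)=0,\qquad I''(u)=\frac r{1-ru-ru^2}.$$
For $0<u\le y$ we have $I''(u)<r(1+2ru)$. For $0\le u\le y'$ we have $I''(-u)\ge r/(1+ru)$. Integrating twice, and using Jensen's inequality on the negative side, gives
$$I(y)<\frac{ry^2}2\Big(1+\frac{2x}3\Big)\le\frac{ry^2}{2(1-x/2)(1-x/6)}=\frac{r(y')^2}{2(1+ry'/3)}\le I(-y').\tag{18}$$

Use $\phi_0$ and the first $N=\lceil\exp(m\beta I(y)+m^{2/3})\rceil$ clusters, so that $n=1+rN$.

**Step 3: The coherence.** With high probability, every label count is within $m^{3/5}$ of its mean. Let $Y_a$ be the average of $\xi_a$ over the sample points with label $0$. Since $\xi_a^2=1/r-\xi_a$, we have, uniformly in $a$,
$$G_{00}=1+o(1),\qquad G_{0,(a,k)}=Y_a+o(1),\qquad G_{(a,k),(a,l)}=\delta_{kl}-Y_a+o(1).$$

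By (18), we can choose $y''\in(y,y')$ with $I(-y'')>I(y)$. Chernoff's bound, applied conditionally on the labels, shows that with high probability
$$-y''\le Y_a\le y+m^{-1/4}\qquad\text{for all }a\le N.$$

A product of two functions from different clusters has mean zero, variance at most $2+10/r$, and absolute value at most $12r$. Since $2+10/r+4x<4$, Bernstein's inequality shows that its sample mean exceeds $y$ in absolute value with probability at most $2e^{-my^2/8}$. By (18),
$$2\beta I(y)<\tfrac{11}{90}y^2<\tfrac18y^2.$$
A union bound therefore shows that, with high probability, all these sample means have absolute value at most $y$.

After normalizing the columns, we obtain
$$\mu(\Phi)\le\max\{y'',\,y/(1-y)\}+o(1)<y'.$$

**Step 4: The bad polynomial.** Given labels with the counts above, the variables $Y_a$ are independent. Stirling's formula gives
$$\operatorname{Prob}(Y_a\ge y\mid\text{labels})\ge\exp\big(-m\beta I(y)-O(m^{3/5})\big).$$
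Hence, with high probability, at least $b=\lceil s/r\rceil$ clusters have $Y_a\ge y$. Take the first $b$ of them. Each has $Y_a=y+o(1)$.

Condition on the labels and on all the $Y_a$. The arrangements of the two values of $\xi_a$ among the points with label $0$ are then uniform and independent for different $a$. The signs remain uniform and independent. Thus an entry of $G$ joining two chosen clusters has conditional mean $y^2+o(1)$ and variance $O(1/m)$. With high probability, all these finitely many entries equal $y^2+o(1)$.

Choose a set $S$ of $s$ indices spread as evenly as possible over the $b$ clusters. Since $s/b>sr/(s+r)\ge3r/4$, the number $r_a$ taken from each cluster lies between $3r/4$ and $r$.

Let $g$ be the sum of the basis functions indexed by $S$. Then $Q(\phi_0g)=sy+o(1)$. For $(a,k)\in S$,
$$Q(\phi_{a,k}g)=1-r_ay+(s-r_a)y^2+o(1).$$
The main term is positive and at most $1-3ry/4+y=(s-2)y$. Normalization multiplies it by $(1-y)^{-1/2}+o(1)$, and $(s-2)/\sqrt{1-y}<s$.

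In either case, column $0$ has larger correlation than every column in $S$. The first selected index is wrong, so $s$ iterations cannot recover the support. $\square$

### 4.2. The Walsh System

The next example limits the threshold even when $K=1$.

**Proposition 5.** *For all $s\ge2$ and $K\ge1$, we have $\mu^*(s,K)\le1/(s-1)$.*

**Proof.** We may assume $s\ge3$. Fix $y\in(1/(s-1),1)$, and let $I$ now be the rate function of a uniform sign. Take all $n=2^d$ characters of $\{-1,1\}^d$, where
$$\ln n=mI(y)+m^{2/3}+O(1).$$
Products of characters are characters, so Chernoff's bound gives $\mu(\Phi)\le y+o(1)$ with high probability.

The sample vectors of the nonconstant characters are uniform and pairwise independent. The expected number with $Q\chi\ge y$ is $\exp(m^{2/3}+O(\ln m))$. By Chebyshev's inequality, there are at least $s$ of them with high probability.

The expected number of pairs of such characters is at most $\exp(2m^{2/3}+O(1))$. Given $Q\chi$ and $Q\chi'$, Hoeffding's bound for sampling without replacement [16] shows that
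$$|Q(\chi\chi')-Q\chi\,Q\chi'|>m^{-1/8}$$
has probability at most $2e^{-cm^{3/4}}$, for some $c>0$. Thus, with high probability, every such pair has $Q(\chi\chi')=y^2+o(1)$.

Let $g$ be the sum of $s$ of these characters. Its correlation with the constant character is $sy+o(1)$. Its correlation with each character in its support is $1+(s-1)y^2+o(1)$. The difference tends to
$$(1-y)\big((s-1)y-1\big)>0,$$
so the first selection is wrong. Hence $\mu^*(s,K)\le y$, and we let $y$ decrease to $1/(s-1)$. $\square$

### 4.3. The Coherence Threshold

**Theorem 4.** *There is an absolute constant $C$ such that, for all $s\ge2$ and $K\ge1$,*
$$s-2+\frac{\min\{K^2,s\}}{192}\le\frac1{\mu^*(s,K)}\le s+C\min\{K^2,s\}.$$

**Proof.** Theorem 2 gives $1/\mu^*\le s+CK^2$, and Proposition 1 gives $1/\mu^*\le2s-1$. Together they prove the upper bound.

Put $X=\min\{K^2,s\}$. If $X\le192$, the lower bound follows from Proposition 5. Otherwise, Theorem 3 applies with $r=4\lfloor X/48\rfloor$ and gives
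$$\frac1{\mu^*}\ge s+\lfloor X/48\rfloor-3\ge s-2+\frac X{192}.\qquad\square$$

## 5. Conclusions

For large numbers of random samples from an orthonormal system bounded by $K$, the denominator $2s-1$ in the coherence condition for OMP can be replaced by $s+O(K^2)$, with or without noise. Over this class of systems, the order of the correction is optimal for $192\le K^2\le s$. The relaxation to $1/s$ proposed in [1] is therefore correct to leading order when $K^2=o(s)$, but it is not valid in general as a guarantee for all sparse vectors.

Two questions remain. For $s^2\le m\ll s^4\ln s$, we have proved only the weaker bound of Proposition 4. Also, Theorem 3 uses a specially constructed system, so it does not decide whether the exact condition $1/s$ suffices for the Chebyshev, preconditioned Legendre or trigonometric systems. For those systems, Theorem 2 gives $1/(s+O(1))$ when $m$ is large.
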